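# On the Value of Exact and Noisy Preview for Safety Control of Linear Systems: Riccati Bounds That Are Uniform in the Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the largest disturbance that a constrained linear system can withstand when forecasts of the disturbance are available. The system is stabilizable, the disturbance set is a box, and the safe set is a symmetric convex body. Each disturbance coordinate may have its own preview time and its own forecast error bounds, and arbitrary nonlinear controllers are allowed. We bound the disturbance tolerance from both sides by one formula, built from a Riccati equation in the original state dimension $n$. For ellipsoidal safe sets the bounds differ by a factor $O(\min\{n,\sqrt{n\log(2n\tau)}\})$, where $\tau$ is the time constant of the associated linear quadratic regulator. Other safe sets cost a further factor of at most $\sqrt{n+m}$, where $m$ is the number of inputs. These factors do not depend on the preview times, the forecast errors or the number of disturbances. The formula yields a preview time beyond which further preview gains at most the same factor. We also show that an exact threshold of this kind is absent for almost every system in an open set of third-order systems with box constraints.

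## I. Introduction

A controller with preview can act on a disturbance before it arrives. This can make it possible to satisfy constraints that no feedback controller could satisfy. A designer who is choosing a sensor therefore needs to know how the largest tolerable disturbance depends on the range and accuracy of the preview.

Liu and Ozay [1] formulated the problem through the maximal controlled invariant set of a system augmented with $p$ future disturbances. They solved it for a scalar unstable system and for systems in Brunovsky form with box constraints. In their Brunovsky example, the tolerance grows with $p$ and then becomes constant. Their later work [2] proves exponential convergence of the projected invariant sets of linear systems. It assumes that a suitable invariant set already exists for some preview time, so it does not determine the tolerance. Noisy preview is left open in [1], [2], and disturbances with different preview times are left open in [2]. Direct computation takes place in dimension $n+pl$, where $l$ is the number of disturbances, and even verifying a candidate invariant polytope is coNP-complete [3].

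For quadratic criteria, preview is well understood through Riccati equations [4]–[7], and $H_\infty$ performance can saturate at a finite preview time [8]. These results do not by themselves say when safety is impossible. Boyd and Doyle [9] compare the peak and energy gains of a given linear system. However, nonlinear controllers can outperform linear ones under peak constraints [10], and the factor in [9] grows with the closed-loop order, which grows with $p$.

Our contributions are as follows.

1. For stabilizable linear systems with box disturbances and symmetric convex safe sets, we give two-sided bounds on the tolerance whose ratio is independent of the preview (Theorem 1). They cover exact preview, coordinatewise bounded forecast errors and different preview times. For ellipsoidal safe sets, the order of the ratio is optimal for our formula up to the logarithm (Theorem 2).
2. In the same setting, we obtain an explicit preview time that is critical up to this ratio (Corollary 2).
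3. We show that the exact plateau observed in [1] is not a generic property (Theorem 3).

The formula is an estimate, and it cannot resolve gains from preview that are smaller than the ratio of the bounds. With suitable weights, however, its lower bound is exact for both the scalar example and the tolerance example of [1].

Several ingredients are classical. The splitting of a quadratic cost into a noncausal part and a Nehari problem appears in [5], [11]. Our test disturbances use Bussgang's identity [12], in the manner of the little Grothendieck inequality [13]. The passage from energy gains to peak gains refines [9].

Section II states the problem and Section III gives the bounds. Section IV treats critical preview times. Examples follow in Section V and conclusions in Section VI. The proofs are in the Appendix.

**Notation:** $|\cdot|$ is the Euclidean norm, $|z|_Q^2=z^*Qz$, and $\|\cdot\|_1$, $\|\cdot\|_2$ are sequence norms. A transfer function $\Phi(\zeta)=\sum_k\Phi_k\zeta^k$ acts by $(\Phi w)(t)=\sum_k\Phi_kw(t+k)$, so positive powers look ahead. The supremum of its operator norm on the unit circle is $\|\Phi\|_\infty$. Degree means McMillan degree, including poles at infinity.

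## II. Preliminaries

Consider
$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad d(t)\in D=[-1,1]^l, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z=(x,u)$. The columns of $E$ are denoted $E_i$. Throughout, $(A,B)$ is stabilizable, and the safe set $S=-S\subset\mathbb R^{n+m}$ is compact and convex with nonempty interior.

**Definition 1.** A *preview profile* of length $p$ is an array $\eta=(\eta_{i,k})$, $1\le i\le l$, $k\ge0$, with $0\le\eta_{i,0}\le\eta_{i,1}\le\cdots$ and $\eta_{i,k}=1$ for $k\ge p$. At time $t$ the controller receives forecasts satisfying
$$|\hat d_{i,k}(t)-d_i(t+k)|\le\eta_{i,k},\qquad 0\le k<p.$$
The input $u(t)$ may be any function of the forecasts received so far and of $d(0),\dots,d(t-1)$.

Exact $p$-step preview is the case $\eta_{i,k}=0$ for $k<p$. A coordinate with $\eta_{i,0}=1$ is not previewed at all.

**Definition 2.** The system starts *from rest* if $x(0)=0$ and $d(t)=0$ for $t<p$. The set $\gamma S$ is *enforceable* if some controller, starting from rest, keeps $z(t)\in\gamma S$ for all $t\ge0$ and all admissible disturbances and forecasts. The *safety gain* $\gamma(\eta)$ is the infimum of such $\gamma>0$.

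By scaling, $1/\gamma(\eta)$ is the disturbance tolerance, with forecast errors measured relative to the disturbance bound. For exact preview we write $\gamma_p$, and $\gamma_\infty=\inf_p\gamma_p$.

This agrees with the tolerance in [1]. Let $C_{max,p}$ be the maximal controlled invariant set of the augmented state $(x(t),d(t),\dots,d(t+p-1))$. It is convex and symmetric, so it is nonempty exactly when it contains the origin. The augmented states reached under a safe controller form a controlled invariant set. Hence $1/\gamma_p$ is the supremum of all $c$ for which $C_{max,p}$ is nonempty with disturbance set $cD$.

*Remark 1.* The safety gain also controls the shape of $C_{max,p}$. Let $\mathcal F_p\subset\mathbb R^n\times D^p$ be the set of augmented states that can be kept safe if all later disturbances vanish. If $\gamma_p<\theta<1$, then
$$(1-\theta)\mathcal F_p\subseteq C_{max,p}\subseteq\mathcal F_p .$$
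The second inclusion holds because $0\in D$. For the first, add $(1-\theta)$ times a nominal safe trajectory to a response from rest that stays in $\theta S$.

Noisy preview can be reduced to exact preview. Set $\eta_{i,-1}=0$ and
$$\mu_{i,k}=\eta_{i,k}-\eta_{i,k-1},\qquad 0\le k\le p,$$
so that $\sum_k\mu_{i,k}=1$. In the *layered problem*, the disturbance is
$$d_i=\sum_{k=0}^p\mu_{i,k}w_{i,k},\qquad |w_{i,k}(t)|\le1, \tag{2}$$
all layers vanish for $t<p$, and at time $t$ the controller knows $w_{i,k}(s)$ for $s\le t+k-1$.

**Lemma 1.** *The set $\gamma S$ is enforceable with profile $\eta$ if and only if it is enforceable in the layered problem.*

## III. Analytical Results

Choose $Q\succ0$ and $\alpha\ge1$ such that
$$\{z:|z|_Q\le1/\alpha\}\subseteq S\subseteq\{z:|z|_Q\le1\}. \tag{3}$$
An ellipsoid allows $\alpha=1$.

We call $Q$ a *facet weight* if it is a convex combination of matrices $yy^\top$ with $|y^\top z|\le1$ on $S$. By John's theorem [14], every $S$ has a facet weight with $\alpha=\sqrt{n+m}$. For a box $|z_j|\le b_j$, one such weight is $\operatorname{diag}(b_j^{-2})/(n+m)$.

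Let $P$ be the stabilizing solution of the Riccati equation with stage cost $|z|_Q^2$, and let $K$ be the optimal gain. Thus, for some $R\succ0$,
$$|z|_Q^2+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_R^2\quad\text{for all }z. \tag{4}$$
The matrix $F=A+BK$ has spectral radius $\rho<1$. Put
$$\tau=\frac1{1-\rho},\qquad \nu=\min\Big\{n,\sqrt{n\log(2n\tau)}\Big\}.$$

The formula has two terms. The first is a cost that no preview removes. Define the Hermitian matrix $\Pi(\omega)$ by the following minimum over complex $z$:
$$\delta^*\Pi(\omega)\delta=\min\{|z|_Q^2:\ e^{\mathrm i\omega}x=Ax+Bu+E\delta\}.$$
Then set
$$g^2=\min\Big\{\sum_i\lambda_i:\ \Pi(\omega)\preceq\operatorname{diag}(\lambda)\text{ for all }\omega\Big\}. \tag{5}$$

The second term is the cost of what the controller cannot yet see. Solve the Lyapunov equations
$$W=FWF^\top+BR^{-1}B^\top,\qquad V_i=F^\top V_iF+PE_iE_i^\top P.$$
With $Y_{i,k}=W^{1/2}(F^\top)^kV_iF^kW^{1/2}$, set
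$$h(\eta)=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \sum_{i,k}\mu_{i,k}\sqrt{\operatorname{tr}(XY_{i,k})}. \tag{6}$$
We write $h_p$ for exact preview. For one disturbance,
$$g=\max_\omega\sqrt{\Pi(\omega)},\qquad h_p=\|W^{1/2}(F^\top)^pV_1^{1/2}\|.$$

Both (5) and (6) are convex optimization problems. The variable in (6) is an $n\times n$ matrix, however long the preview is.

**Theorem 1.** *There is an absolute constant $C_0$ such that, under the assumptions of Section II and (3), every preview profile satisfies*
$$\kappa\max\{g,h(\eta)\}\ \le\ \gamma(\eta)\ \le\ C_0\,\alpha\,\nu\,\max\{g,h(\eta)\}. \tag{7}$$
*Here $\kappa=\sqrt{2/\pi}$ in general, and $\kappa=1$ if $Q$ is a facet weight. Moreover,*
$$\gamma(\eta)\le\alpha\big[(4n+1)g+(6n+1)h(\eta)\big]. \tag{8}$$

The lower bound applies to all controllers. In particular, $\kappa\max\{g,h_p\}>1$ certifies that $C_{max,p}$ is empty. The upper bounds are achieved by the gain $K$, a finite feedforward sum over the layers, and one filter of order at most $n$. A single filter suffices because the unseen parts of all layers act through the same $n$-dimensional system.

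The next theorem shows that the dimension factor cannot be removed from (7).

**Theorem 2.** *For every $n$ there is a system with $l=1$ and $S=\{|z|_Q\le1\}$ such that*
$$\gamma(\eta)\ge\tfrac n3\max\{g,h(\eta)\}>0\quad\text{for all }\eta.$$
*For every power of two $n$, there is such a system with $\tau=1$ and with $\sqrt n/2$ in place of $n/3$.*

From now on, $\Gamma=C_0\alpha\nu/\kappa$ denotes the ratio of the bounds in (7). One consequence of Theorem 1 is that a noisy sensor behaves like a mixture of exact sensors, up to a factor independent of the profile.

**Corollary 1.** *If all coordinates have the same profile, so that $\mu_{i,k}=\mu_k$, then*
$$\gamma(\eta)\le\sum_k\mu_k\gamma_k\le2\sqrt n\,\Gamma\,\gamma(\eta).$$

## IV. Critical Preview Time

Assume $E\ne0$, so that $g>0$. The sequence $h_p$ is nonincreasing because $F^\top V_iF\preceq V_i$, and it tends to zero because $F$ is stable. Hence
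$$p^*=\min\{p:h_p\le g\}$$
is finite, and it can be found by doubling and bisection.

**Corollary 2.** *Every profile satisfies $\gamma_{p^*}\le\Gamma\gamma(\eta)$. For every $p$,*
$$\Gamma^{-1}\max\{1,h_p/g\}\le\frac{\gamma_p}{\gamma_\infty}\le\Gamma\max\{1,h_p/g\}.$$

Thus $\max\{1,h_p/g\}$ estimates the value of all preview beyond $p$ steps. After $p^*$ steps, no sensor improves the tolerance by more than a factor $\Gamma$.

The plateau in [1] and the saturation in [8] suggest a stronger statement: that typical systems satisfy $\gamma_p=\gamma_\infty$ for some finite $p$. This is false.

**Theorem 3.** *Let $n=3$, $m=l=1$ and $S=\prod_{j=1}^3[-b_j,b_j]\times[-\beta,\beta]$. There is a nonempty open set of parameters $(A,B,E,b,\beta)$, all with $A$ stable, in which Lebesgue-almost every system satisfies $\gamma_p>\gamma_\infty$ for every finite $p$.*

The obstruction is a stable oscillatory mode. To counter the worst disturbance, the input must have the correct sign arbitrarily long in advance, and a finite preview cannot always determine that sign.

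## V. Illustrative Examples

### A. Brunovsky Form

Let $x_i(t+1)=x_{i+1}(t)+d_i(t)$ for $i<n$ and $x_n(t+1)=u(t)+d_n(t)$, with $n\ge2$. Take $S=[-1,1]^n\times[-3,3]$. The input bound is redundant when $\gamma\ge1/2$.

Use the facet weight $Q=\operatorname{diag}(\theta_1,\dots,\theta_n,\theta_0/9)$, where the $\theta_i$ are positive and sum to one. Then
$$K=0,\qquad P=\operatorname{diag}(P_i),\quad P_i=\theta_1+\dots+\theta_i,\qquad R=P_n+\theta_0/9,\qquad W=I/R.$$
The matrix $Y_{i,k}$ is $P_i^2/R$ times the projection onto coordinates $i+k,\dots,n$. Consequently,
$$h(\eta)=R^{-1/2}\sum_iP_i\,\eta_{i,n-i}.$$
Letting $\theta_1\to1$ gives $\gamma(\eta)\ge\sum_i\eta_{i,n-i}$.

An equilibrium under $d=(1,\dots,1)$ has $x_1-x_n=n-1$. Taking $\omega=0$ in (5) and letting $\theta_1,\theta_n\to1/2$ therefore gives $\gamma(\eta)\ge(n-1)/2$. For exact preview,
$$\gamma_p\ge\max\{(n-1)/2,\ n-p\}.$$
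The nonemptiness condition of [1, Section IV] shows that equality holds. For $n=10$, the two terms of our formula thus reproduce the whole curve in [1, Fig. 1], including its plateau at $2/9$ from $p=6$ onward.

### B. A Scalar Unstable System with Noisy Preview

Let $x(t+1)=ax(t)+u(t)+d(t)$ with $a>1$, $|x|\le r$ and $|u|\le\beta$. Take $Q=\operatorname{diag}(\theta/r^2,(1-\theta)/\beta^2)$. As $\theta\to0$,
$$P\to(a^2-1)/\beta^2,\qquad F\to1/a,\qquad \sqrt{Y_{1,k}}\to a^{1-k}/\beta.$$
Theorem 1 gives
$$\gamma(\eta)\ge\frac1\beta\sum_{k=0}^p(\eta_k-\eta_{k-1})a^{1-k}. \tag{9}$$

Suppose $r\ge\beta(1+a^{p-1})/(a-1)$. Then [1, Example 2] gives $\gamma_k\le a^{1-k}/\beta$ for $k\le p$. By Corollary 1, (9) is an equality for every profile of length $p$.

## VI. Conclusion

For linear systems with box disturbances and symmetric convex constraints, the safety value of exact and noisy preview can be estimated without augmenting the state. The accuracy of the estimate does not deteriorate with the length or complexity of the preview. An approximate critical preview time always exists, while an exact one is absent on a set of positive measure. Asymmetric constraints and forecast errors that are coupled over time are not covered.

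## Appendix

We use two published results on rational functions.

**Nehari's theorem, rational form** ([15], after a bilinear change of variable). Let $N(\zeta)=\sum_{k\ge1}N_k\zeta^k$ be a real rational matrix of degree at most $n$, with no poles in $|\zeta|\le1$. Suppose the Hankel matrix $[N_{a+b+1}]_{a,b\ge0}$ has norm at most one. Then there is a real, causal, stable $\Psi$ of degree at most $n$ with $\|N-\Psi\|_\infty\le1$.

**Bernstein's inequality** [16]. If a rational $\Phi$ has degree at most $q$ and no poles in $r<|\zeta|<1/r$, where $0\le r<1$, then
$$\|\Phi'\|_\infty\le\frac{2q}{1-r}\|\Phi\|_\infty. \tag{10}$$
The matrix case follows by applying the scalar case to $y^*\Phi w$ for unit vectors $y,w$.

### Proof of Lemma 1

In the layered problem, the quantity $\sum_{j>k}\mu_{i,j}w_{i,j}(t+k)$ is known at time $t$. It differs from $d_i(t+k)$ by at most $\eta_{i,k}$, so it is an admissible forecast. Past disturbances are also known. Hence any controller for the profile $\eta$ can be used in the layered problem.

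Conversely, fix $i$ and $s\ge p$. We construct intervals
$$[-1,1]=I_p\supseteq I_{p-1}\supseteq\dots\supseteq I_{-1}=\{d_i(s)\},$$
where $I_k$ has radius $\eta_{i,k}$ and is known at time $s-k$.

For $0\le k<p$, the forecast at time $s-k$ confines $d_i(s)$ to a subinterval of $I_{k+1}$ of radius at most $\eta_{i,k}$. Enlarge it inside $I_{k+1}$, by a fixed rule, to radius exactly $\eta_{i,k}$. This defines $I_k$.

The centers $m_k$ satisfy $|m_{k-1}-m_k|\le\mu_{i,k}$. Define $w_{i,k}(s)=(m_{k-1}-m_k)/\mu_{i,k}$, or zero if $\mu_{i,k}=0$. These layers satisfy (2), and $w_{i,k}(s)$ is known at time $s-k+1$. Hence any layered controller can be implemented from the forecasts. ∎

### Auxiliary lemmas

Put $B_0=BR^{-1/2}$ and $v=R^{1/2}(u-Kx)$. Then
$$x(t+1)=Fx(t)+B_0v(t)+Ed(t),\qquad Q^{1/2}z=\Theta v+Gd,$$
where $[\Theta\ G]$ is causal with state matrix $F$. Define
$$M(\zeta)=B_0^\top(I-\zeta F^\top)^{-1}PE,\qquad T=G-\Theta M.$$
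The function $T$ has degree at most $2n$ and no poles in $\rho<|\zeta|<1/\rho$. Also,
$$Q^{1/2}z=\Theta(v+Md)+Td. \tag{11}$$

**Lemma 2.** *On the unit circle, $\Theta^*\Theta=I$, $\Theta^*T=0$ and $T^*T=\Pi$. If $(z,d)$ is a square-summable trajectory with $z(t)=0$ for $t\le0$ and $d(t)=0$ for $t<0$, then*
$$\sum_t|z(t)|_Q^2\ge\|Td\|_2^2+\Big|W^{1/2}\sum_{t\ge0}(F^\top)^tPEd(t)\Big|^2. \tag{12}$$

*Proof.* Fix $|\zeta|=1$. Suppose $\zeta x=Ax+Bu+E\delta$ and $\zeta x'=Ax'+Bu'$. Polarizing (4), and using $x'=(\zeta I-F)^{-1}B_0v'$, gives
$$z'^*Qz=v'^*v+\bar\zeta x'^*PE\delta=v'^*(v+M(\zeta)\delta).$$
Thus $\Theta^*\Theta=I$ and $\Theta^*G=M$, so $\Theta^*T=0$. Minimizing the norm of (11) over $v$ gives $T^*T=\Pi$.

By Parseval's identity, the left side of (12) equals $\|v+Md\|_2^2+\|Td\|_2^2$. Let $\chi=\sum_{t\ge0}(F^\top)^tPEd(t)$. For $a\ge0$ we have $v(-a)=0$ and $(Md)(-a)=B_0^\top(F^\top)^a\chi$. These times contribute $\chi^\top W\chi$ to $\|v+Md\|_2^2$. ∎

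The next lemma turns an arbitrary safe controller into trajectories of small energy.

**Lemma 3.** *Suppose $\gamma S$ is enforceable. Let $(w^r)_r$ be a finite family of real, finitely supported layer signals such that*
$$w^r_{i,k}(t)=0\ \text{ for }t<k,\qquad \sum_r\|w^r_{i,k}\|_2^2\le1\ \text{ for all }i,k.$$
*Put $d_i^r=\sum_k\mu_{i,k}w^r_{i,k}$. Then there are trajectories $z^r$ driven by $d^r$, vanishing for $t\le0$, with*
$$\sum_r\sum_t|z^r(t)|_Q^2\le(\gamma/\kappa)^2.$$

*Proof.* Let $\xi^r_s$, $s\ge p$, be independent standard Gaussian variables, and put $\kappa_0=\sqrt{2/\pi}$. The variable
$$Z_{i,k}(t)=\sum_r\sum_{s\ge p}w^r_{i,k}(t-s)\xi_s^r$$
has standard deviation $\sigma_{i,k}(t)\le1$. Feed the layers
$$w_{i,k}(t)=\sigma_{i,k}(t)\operatorname{sign}Z_{i,k}(t)$$
to a safe layered controller. They are admissible and vanish for $t<p$. Each resulting $z(t)$ depends on finitely many finite-valued variables, so it is measurable whatever the controller.

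Gaussian regression of $\xi_s^r$ on $Z_{i,k}(t)$ gives
$$\mathbb E[w_{i,k}(t)\xi_s^r]=\kappa_0w^r_{i,k}(t-s).$$
The vector $z(t)$ depends on layer $(i,k)$ only up to time $t+k-1$. By the support condition, it is therefore independent of $\xi_s^r$ for $s\ge t$. Since the plant is linear,
$$z^{r,s}(t)=\kappa_0^{-1}\mathbb E[z(s+t)\xi_s^r]$$
is a trajectory driven by $d^r$ that vanishes for $t\le0$.

For every $t$,
$$\sum_{r,s}|z^{r,s}(t-s)|_Q^2\le(\gamma/\kappa)^2. \tag{13}$$
For $\kappa=\kappa_0$, this is Bessel's inequality together with $|z(t)|_Q\le\gamma$.

For a facet weight, consider one of its vectors $y$. The quantity
$$\Big(\sum_{r,s}\big(\mathbb E[y^\top z(t)\,\xi_s^r]\big)^2\Big)^{1/2}$$
equals $\mathbb E[y^\top z(t)\,\xi]$ for some unit-variance linear combination $\xi$ of the Gaussians. It is therefore at most $\gamma\,\mathbb E|\xi|=\kappa_0\gamma$. Squaring and averaging over $y$ proves (13) with $\kappa=1$.

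Sum (13) over $p\le t<p+L^2+L$. Among the $L^2$ indices $s\in[p,p+L^2)$, at least one satisfies
$$\sum_r\sum_{t=0}^L|z^{r,s}(t)|_Q^2\le(1+1/L)(\gamma/\kappa)^2.$$
Let $L\to\infty$ and take a pointwise convergent subsequence, which exists since $Q\succ0$. The limit satisfies the dynamics, the initial condition and the claimed bound. ∎

**Lemma 4.** *Let $\Phi$ have degree at most $q$, where $q\ge1$, no poles in $r<|\zeta|<1/r$, and $\|\Phi\|_\infty\le1$. Put $L=2q/(1-r)$. For every complex unit vector $y$,*
$$\sum_k|y^*\Phi_k|\le\min\Big\{2q+1,\ 3+\sqrt{2q(1+2\log L)}\Big\}. \tag{14}$$
*Consequently, the right side bounds $\sup_t|(\Phi w)(t)|$ whenever $\sup_t|w(t)|\le1$.*

*Proof.* Put $\phi_k=y^*\Phi_k$, so that $|\phi_0|\le1$. The two Hankel matrices $[\phi_{\pm(a+b+1)}]_{a,b\ge0}$ have norms at most one, and their ranks sum to at most $q$. The sum of the norms of the blocks on any one diagonal is at most the nuclear norm. Using the main diagonal and the next one, as in [9], gives $\sum_{k\ne0}|\phi_k|\le2q$.

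The Hilbert–Schmidt norms of the same matrices give $\sum_k|k||\phi_k|^2\le q$. Inequality (10) and Parseval's identity give $\sum_kk^2|\phi_k|^2\le L^2$. By Cauchy–Schwarz,
$$\sum_{0<|k|\le L^2}|\phi_k|\le\sqrt{2q(1+2\log L)},\qquad \sum_{|k|>L^2}|\phi_k|\le2 .$$
This proves the second bound. ∎

### Proof of Theorem 1

We write $j=(i,k)$ for a layer. In Steps 1 and 2, let $\gamma S$ be enforceable.

*Step 1: $\kappa g\le\gamma$.* For $s\in\mathbb R_+^l$, let $f(s)$ be the supremum of $\sum_r\|Td^r\|_2^2$ over finite families of real, finitely supported signals with $\sum_r\|d_i^r\|_2^2\le s_i$ for all $i$. This function is finite, positively homogeneous and superadditive, hence concave.

Shift such a family so that it is supported on $t\ge p$, and take $w^r_{i,k}=d^r_i$ for every $k$. Lemmas 2 and 3 give $f(\mathbf1)\le(\gamma/\kappa)^2$.

Let $\lambda$ be a supergradient of $f$ at $\mathbf1$. By homogeneity, $\sum_i\lambda_i=f(\mathbf1)$ and $f(s)\le\lambda^\top s$. Thus
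$$\|Td\|_2^2\le\sum_i\lambda_i\|d_i\|_2^2$$
for every real, finitely supported $d$. Since $T$ has real coefficients, this extends to all complex square-summable $d$. Hence $\Pi(\omega)\preceq\operatorname{diag}(\lambda)$ for all $\omega$, and $g^2\le f(\mathbf1)$.

*Step 2: $\kappa h(\eta)\le\gamma$.* On square-summable signals supported on $t\ge k$, define
$$L_jw=W^{1/2}\sum_{t\ge k}(F^\top)^tPE_iw(t).$$
Then $L_jL_j^*=Y_j$. Lemmas 2 and 3, followed by a limit of truncations, show that
$$\sum_r\Big|\sum_j\mu_jL_jw_j^r\Big|^2\le(\gamma/\kappa)^2 \tag{15}$$
whenever $\sum_r\|w_j^r\|_2^2\le1$ for all $j$.

Given $X=\sum_ry_ry_r^\top$ of trace one, choose
$$w^r_j=L_j^*y_r/\sqrt{\operatorname{tr}(XY_j)},$$
or zero if the denominator vanishes. These signals satisfy the constraint of (15). Cauchy–Schwarz gives
$$\sum_j\mu_j\sqrt{\operatorname{tr}(XY_j)}=\sum_ry_r^\top\sum_j\mu_jL_jw_j^r\le\gamma/\kappa.$$
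This completes the lower bound.

*Step 3: Scaling the layers.* Write $h=h(\eta)$. Let $J$ be the set of layers with $\mu_jY_j\ne0$, and let $X$ be optimal in (6).

For $j\in J$ we have $\operatorname{tr}(XY_j)>0$. Otherwise, moving a fraction $\epsilon$ toward $I/n$ would gain order $\sqrt\epsilon$ and lose only $O(\epsilon)$. Differentiating toward each $yy^\top$ with $|y|=1$ now gives
$$\sum_{j\in J}\frac{\mu_jY_j}{\sqrt{\operatorname{tr}(XY_j)}}\preceq hI.$$
Therefore the numbers $s_j=h\mu_j\sqrt{\operatorname{tr}(XY_j)}$ satisfy
$$\sum_{j\in J}s_j=h^2,\qquad\sum_{j\in J}\frac{\mu_j^2}{s_j}Y_j\preceq I. \tag{16}$$
If $J$ is empty, then $h=0$, and the terms involving $\tilde w$ below are omitted.

*Step 4: The controller.* For $j=(i,k)\in J$, put
$$\tilde w_j(t)=\sqrt{s_j}\,w_j(t+k-1).$$
The vector $\tilde w(t)$ is known at time $t$ and has norm at most $h$. Let $\tilde E$ have columns $\mu_js_j^{-1/2}(F^\top)^kPE_i$, and define
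$$N(\zeta)=\zeta B_0^\top(I-\zeta F^\top)^{-1}\tilde E.$$
Its degree is at most $n$, regardless of the number of layers. Its squared Hankel norm is the largest eigenvalue of the matrix sum in (16), which is at most one. Let $\Psi$ be given by Nehari's theorem, and apply $u=Kx+R^{-1/2}v$ with
$$v(t)=-\sum_{i,k}\mu_{i,k}\sum_{a=0}^{k-1}B_0^\top(F^\top)^aPE_i\,w_{i,k}(t+a)-(\Psi\tilde w)(t). \tag{17}$$

This uses only available information. The first term cancels the previewed part of $Md$. The unpreviewed part is $N\tilde w$, since it vanishes for layers outside $J$. By (11),
$$Q^{1/2}z=\Theta(N-\Psi)\tilde w+Td. \tag{18}$$

Let $\Lambda=\operatorname{diag}(\lambda)$ be optimal in (5). If $\lambda_i=0$, then column $i$ of $T$ vanishes and can be dropped. We have
$$Td=(T\Lambda^{-1/2})(\Lambda^{1/2}d),\qquad |\Lambda^{1/2}d(t)|\le g.$$
The functions $T\Lambda^{-1/2}$ and $\Theta(N-\Psi)$ have supremum norms at most one and degrees at most $2n$ and $3n$. Lemma 4 yields
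$$|z(t)|_Q\le(4n+1)g+(6n+1)h.$$
Together with (3) and Lemma 1, this proves (8).

*Step 5: The square-root bound.* The poles of $\Psi$ may lie close to the unit circle, so we move them inward.

Lemma 4 applied to $N-\Psi$ bounds the coefficients of $N$ and gives $\|N\|_\infty\le4n+1\le5n$. By (10) and the maximum principle, $\|N'(\zeta)\|\le10n^2\tau$ on the closed unit disc. Put
$$r=1-\frac1{10n^2\tau}\ge\rho,\qquad\Psi_r(\zeta)=\Psi(\zeta/r).$$
The function $N(r\zeta)-\Psi_r(\zeta)$ is a Poisson average of $N-\Psi$, so its supremum norm is at most one. Also, $\|N(\zeta)-N(r\zeta)\|\le1$ on the circle. Hence $\|N-\Psi_r\|_\infty\le2$.

Use $\Psi_r$ in (17). Both transfer functions in (18) then have degree at most $3n$ and no poles in $r<|\zeta|<1/r$. The second bound in (14), with $q=3n$ and $L=60n^3\tau$, gives
$$\gamma(\eta)\le\alpha(g+2h)\Big(3+\sqrt{6n\big(1+2\log(60n^3\tau)\big)}\Big).$$
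Combining this with (8) proves (7). ∎

### Proof of Theorem 2

Let $a$ be the impulse response of a stable, strictly causal filter of order $n$. Realize it as an output $y$ of (1) with $m=1$ and $B=0$. Take
$$|z|_Q^2=y^2+\epsilon|z|^2.$$
Then $F=A$ and $h(\eta)=0$. Choosing the disturbance signs to match $a$ gives $\gamma(\eta)\ge\|a\|_1$. As $\epsilon\to0$, $g$ tends to the supremum norm of the transfer function $\hat a$. It remains to choose $a$.

If $n$ is a power of two, the Rudin–Shapiro signs $a_1,\dots,a_n$ satisfy $\|a\|_1=n$ and $\|\hat a\|_\infty\le\sqrt{2n}$ [17]. The realization is nilpotent, so $\tau=1$. This proves the second claim.

For the first claim, use widely separated poles, as in [9]:
$$\hat a(\zeta)=\sum_{j=1}^n(-1)^j\frac{\delta^j}{\zeta-1+\delta^j},\qquad\delta\to0.$$
The impulse response of the $j$th fraction is a probability distribution. Asymptotically it is concentrated on $\delta^{-j+1/2}<k\le\delta^{-j-1/2}$. These ranges are disjoint, so $\|a\|_1\to n$.

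On the unit circle, each fraction has modulus at most one. It equals $1+O(\sqrt\delta)$ if $\delta^j\ge|\zeta-1|/\sqrt\delta$, and it is $O(\sqrt\delta)$ if $\delta^j\le|\zeta-1|\sqrt\delta$. At most one index satisfies neither condition. The alternating signs therefore give $\|\hat a\|_\infty\le2+o(1)$. ∎

### Proof of Corollaries 1 and 2

For each $k$, apply an exact $k$-step preview controller to the layer $w_{\cdot,k}$, and add the resulting trajectories with weights $\mu_k$. Convexity of $S$ and Lemma 1 give $\gamma(\eta)\le\sum_k\mu_k\gamma_k$.

We have $h_k\le\sum_i\sqrt{\operatorname{tr}Y_{i,k}}$. Taking $X=I/n$ in (6) therefore gives $\sum_k\mu_kh_k\le\sqrt n\,h(\eta)$. By (7),
$$\sum_k\mu_k\gamma_k\le C_0\alpha\nu\big(g+\sqrt n\,h(\eta)\big)\le2\sqrt n\,\Gamma\gamma(\eta).$$

For Corollary 2, (7) gives $\gamma(\eta)\ge\kappa g$ for every profile, and
$$\kappa g\le\gamma_\infty\le\gamma_{p^*}\le C_0\alpha\nu g.$$
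This proves the first claim. Dividing the bounds (7) on $\gamma_p$ by these bounds on $\gamma_\infty$ proves the second. ∎

### Proof of Theorem 3

*Step 1: The open set.* For trajectories from rest, write
$$x_1(t)=\sum_{k\ge1}\big(a_kd(t-k)-f_ku(t-k)\big).$$
Start with a matrix $A$ that is observable from $x_1$ and has eigenvalues $0$ and $\frac12e^{\pm2\pi\mathrm i/3}$. By observability, we can choose $E$ so that
$$a_1=1,\qquad a_k=2^{-k}\cos(2\pi k/3+\pi/3)\quad(k\ge2).$$
Take $B=-E$. For all $(A,B,E)$ in a small neighborhood of this point,
$$a_k=\varrho^k\big(\bar a\cos(k\theta+\varphi)+\epsilon_k\big),\qquad f_k=\varrho^k\big(\bar f\cos(k\theta+\varphi')+\epsilon_k'\big).$$
Here $\varrho e^{\pm\mathrm i\theta}$ are the complex eigenvalues, and $\bar a,\bar f$ are close to one. The errors come from the small real eigenvalue. They are uniformly bounded, tend to zero as $k\to\infty$, and are uniformly small for $k\ge2$.

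Among three cosines whose phases differ by $2\pi/3$, one is at least $1/2$ and one is at most $-1/2$. Hence, on a small enough neighborhood, there is $\sigma>0$ such that:

- (a) $a_1,a_2,a_3\ge\sigma$.
- (b) For every $q\ge1$, one of $a_{q+1},a_{q+2},a_{q+3}$ is at least $\sigma\varrho^q$ and one is at most $-\sigma\varrho^q$.

Put
$$c=\frac{b_1+\beta\|f\|_1}{\|a\|_1}.$$
Let $b_1$ range near one. Let $\beta>0$ be small enough that, throughout the neighborhood,
$$2\beta\sum_{k>q}|f_k|\le c\sigma\varrho^q\quad\text{for all }q\ge0. \tag{19}$$
Let $b_2,b_3$ be large enough that their constraints hold along all trajectories from rest with $|d|\le c$ and $|u|\le\beta$. These choices contain an open set of parameters.

For the rest of the proof, the disturbance bound is $c$. The infimal enforceable dilation of $S$ is then $c\gamma_p$.

*Step 2: $c\gamma_p\le1+O(\varrho^p)$.* For $s=\pm1$, call $(t,s)$ an *alarm* if $s\,d(t-k)>0$ for $k=1,2,3$. At time $t$, the controller finds the first alarm $(t',s)$ with $t<t'\le t+p$ and applies
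$$u(t)=s\beta\operatorname{sign}f_{t'-t}.$$
If there is none, it applies zero. This requires only $p$ steps of preview.

If $(t,s)$ is not an alarm, then (a) and (19) give
$$s\,x_1(t)\le c\|a\|_1-c\sigma+\beta\|f\|_1\le b_1.$$

Suppose $(t,s)$ is an alarm. Let the previous alarm, of either sign, occur at time $t-q$, with $q=\infty$ if there is none. Then $u(t-k)=s\beta\operatorname{sign}f_k$ for $k\le\min\{p,q\}$.

If $q$ is finite, the three values $d(t-q-k)$, $k=1,2,3$, have the same sign. By (b), for one of these $k$ we have $s\,a_{q+k}d(t-q-k)\le0$ and $|a_{q+k}|\ge\sigma\varrho^q$. Thus, with $\varrho^\infty=0$,
$$s\,x_1(t)\le b_1-c\sigma\varrho^q+2\beta\sum_{k>\min\{p,q\}}|f_k|\le b_1+2\beta\sum_{k>p}|f_k|.$$
The other constraints hold by construction, which proves the claim.

*Step 3: Two similar patterns that require opposite inputs.* Put $\psi=\varphi-\varphi'+\pi/2$. For almost every parameter, $\theta/\pi$ is irrational and there is $\delta_0>0$ with
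$$|\cos(j\theta+\psi)|\ge\frac{\delta_0}{1+j^2}\quad\text{for all }j\in\mathbb Z. \tag{20}$$

To see this, note that $\theta$ is a nonconstant analytic function of $A$. For fixed $\theta$ and $\delta_0$, the phases $\psi$ violating (20) have measure $O(\delta_0)$. For fixed $A$ and $B$, the map $E\mapsto\bar ae^{\mathrm i\varphi}$ is real-linear and onto $\mathbb C$. Fubini's theorem gives the assertion.

Fix such a parameter and any $p$. For small $\epsilon>0$, put $L=\lfloor\epsilon^{-1/3}\rfloor\ge p$. By irrationality, there are arbitrarily large $k,k'>p$ such that, modulo $2\pi$,
$$k\theta+\varphi'\in\tfrac\pi2-[\epsilon/2,\epsilon],\qquad k'\theta+\varphi'\in\tfrac\pi2+[\epsilon/2,\epsilon].$$
Take $\epsilon$ small and then $k,k'$ large. We obtain
$$f_k>0>f_{k'},\qquad \operatorname{sign}a_{k+j}=\operatorname{sign}a_{k'+j}\quad(-p<j\le L), \tag{21}$$
where the equality of signs follows from (20) and $\epsilon L^2\to0$. Furthermore, $|f_{k'}|$ is at least a constant times $\epsilon\varrho^{k'}$, and $\varrho^L=o(\epsilon)$. Hence
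$$2c\sum_{j>L}|a_{k'+j}|\le\tfrac12\beta|f_{k'}|. \tag{22}$$

*Step 4: $c\gamma_p>1$.* Suppose a $p$-step preview controller enforces $(1+\delta)S$, where $\delta\ge0$. For large $t$, consider two disturbances. The first is
$$d(s)=c\operatorname{sign}a_{t+k-s},\qquad p\le s<t+k.$$
The second agrees with it up to time $t+p-1$, and equals $c\operatorname{sign}a_{t+k'-s}$ for $t+p\le s<t+k'$. Both vanish at all other times. They produce the same input $u(t)$.

If $u(t)\le0$, the first disturbance gives, as $t\to\infty$,
$$x_1(t+k)\ge b_1+\beta|f_k|-\delta\beta\|f\|_1-o(1).$$
If $u(t)\ge0$, then by (21) and (22) the second gives
$$x_1(t+k')\ge b_1+\tfrac12\beta|f_{k'}|-\delta\beta\|f\|_1-o(1).$$
Since $x_1\le(1+\delta)b_1$ under both disturbances,
$$\delta\ge\frac{\beta\min\{|f_k|,|f_{k'}|/2\}}{b_1+\beta\|f\|_1}>0.$$

Thus $c\gamma_p>1$ for every $p$. Together with Step 2, this gives $\gamma_p>\gamma_\infty=1/c$ for every finite $p$. ∎
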